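# Choosing Diversity: Globally Optimal Droop Curves for Stand-alone DC Microgrids under Ordered Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—When commands are recomputed for every load, the optimal steady state of a stand-alone DC network does not depend on whether its microgrids use power, voltage or droop control. This paper asks which control characteristics are best when they must serve several load profiles without any update. We consider the nonlinear power flow on an arbitrary network with nonnegative loads, a common upper voltage limit and no line limits. If the profiles are ordered componentwise and the cost is convex and nondecreasing, the design over all nonincreasing characteristics reduces exactly to a convex program with second order cone constraints. The optimal curves consist of power, voltage and droop segments. In a model with bus capacitors, resistive lines and ideal converters, they keep all physical limits under arbitrary load variation between the extreme profiles, and each designed voltage profile is attracting, provided the initial voltages lie between the designed extremes. Two hardness results, valid for every fixed rational ratio of voltage limits in $(1,2)$, delimit the reduction. With two unordered profiles, the design is strongly NP-hard. With two ordered profiles but prescribed control modes, feasibility is $\exists\mathbb R$-complete, even if only one load varies and only one microgrid is not voltage controlled.

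**Index Terms**—DC microgrid, droop curve design, optimal power flow, exact relaxation, transient constraint, computational complexity.

## I. Introduction

A stand-alone DC system is usually controlled in layers. At the bottom, each microgrid follows a local characteristic that ties its generation to its voltage. At the top, an optimal power flow (OPF) problem is solved and the characteristics are shifted to pass through its solution. Between two updates, or when communication is lost, the characteristics alone determine the cost and security of operation.

For one load profile, the top layer is well understood. Gan and Low [1] gave conditions under which the second order cone (SOCP) relaxation of DC OPF is exact. Li et al. [2] proved exactness for stand-alone networks with a common upper voltage limit. Wang et al. [3] built a distributed algorithm on this relaxation that serves power, voltage and droop controlled microgrids alike. Their Theorem 2 shows that a droop equation does not change the optimum, because its offset can be adjusted to pass through any one point. This argument is unavailable when one characteristic must pass through several points.

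Designs for several profiles have relied on approximation or on nonconvex optimization. For DC networks, Maknouninejad et al. [4] study optimal and nonlinear droop laws, and Liu et al. [5] compute voltage set points for interval loads from an inner approximation of the robust problem. For AC feeders, Baker et al. [6] design affine rules on a linearized model. Murzakhanov et al. [7] design piecewise affine rules on a linearized model and seek a stationary point of a nonconvex problem. Sekhavatmanesh et al. [8] describe the curves by mixed-integer constraints. We know of no exact convex formulation of multi-profile curve design under a nonlinear power flow, nor of a result that separates chosen from prescribed control modes.

In this paper, we ask what becomes of the diversity of control modes in [3] when commands are held fixed. The contributions are as follows. All of them concern nonnegative loads, a common upper voltage limit and no line limits.

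- For ordered profiles and a convex nondecreasing cost, the globally optimal nonincreasing characteristics are obtained by convex programming, on any topology (Theorem 2). The case of one profile recovers the absence of a relaxation gap in [2].
- In a capacitor model with ideal converters, started between the designed extremes, these characteristics keep the physical voltages and generations within limits for all loads between the extreme profiles. Under each design load, the voltages converge to their designed values (Theorems 3 and 5). For two profiles, the three modes of [3] are already optimal (Corollary 4).
- Without the order, the design is strongly NP-hard for two profiles (Theorem 6).
- If the owners prescribe the modes, one power or droop controlled microgrid among voltage controlled ones makes feasibility $\exists\mathbb R$-complete for two ordered profiles (Theorem 7). Unlike in AC hardness results such as [9], each profile alone is a convex problem here.

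Several tools are borrowed. The greatest power flow solution and its monotone dynamics are studied in [10], [11]. Comparison and sweeping arguments are classical [12], [13]. Optimizing over outcomes subject to monotonicity, instead of over rules, is familiar from mechanism design [14]. Expressing products through reciprocals follows [15].

Section II gives the network model. Section III formulates the design problem and its convex form. Section IV constructs the characteristics and analyzes the closed loop. Section V presents the hardness results, Section VI solves an example, and Section VII concludes.

## II. Network Model

The microgrids are the buses of a connected graph $(\mathcal N,\mathcal E)$. Line $i\sim k$ has conductance $g_{ik}>0$. Bus $i$ has voltage $V_i>0$, squared voltage $v_i=V_i^2$, generation $p_i$ and constant power load $d_i$. Its injection into the network is

$$P_i(v)=\sum_{k\sim i}g_{ik}V_i(V_i-V_k)=\sum_{k\sim i}g_{ik}\big(v_i-\sqrt{v_iv_k}\big).$$

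A *steady state* for the load $d$ is a pair $(v,p)$ with

$$P(v)=p-d. \tag{1}$$

The operational limits are

$$0\le p_i\le\overline p_i,\qquad \underline V_i^2\le v_i\le\overline V^2,\qquad i\in\mathcal N. \tag{2}$$

Vector inequalities are componentwise. Each $P_i$ is convex in $v$. Moreover,

$$w\ge v,\ \ w_i=v_i\quad\Longrightarrow\quad P_i(w)\le P_i(v), \tag{3}$$

with equality only if $w_k=v_k$ for all $k\sim i$.

**Definition 1.** A *characteristic* is a set $\Gamma_i\subset\mathbb R^2$ such that $(x-x')(q-q')\le0$ for all $(x,q),(x',q')\in\Gamma_i$. Microgrid $i$ follows it if $(v_i,p_i)\in\Gamma_i$.

Thus generation never increases with the local voltage. The three modes of [3] are the straight characteristics

$$p_i=u_i\ \ \text{(power)},\qquad v_i=u_i\ \ \text{(voltage)},\qquad v_i+k_ip_i=u_i\ \ \text{(droop)}, \tag{4}$$

where $u_i$ is the command and $k_i>0$ is the droop coefficient. Definition 1 also covers dead bands, saturation and nonlinear power–voltage droop.

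## III. Optimal Characteristic Design Problem

### A. Design Model

Let $d^1,\dots,d^S$ be load profiles that must be served by the same characteristics. The characteristic design problem is

$$
\begin{aligned}
\text{CD:}\quad\min_{\Gamma,\,v^s,\,p^s}\ \ &\Phi(p^1,\dots,p^S)\\
\text{s.t.}\ \ &P(v^s)=p^s-d^s,\quad (v^s,p^s)\text{ satisfies (2)},\\
&(v_i^s,p_i^s)\in\Gamma_i,\qquad i\in\mathcal N,\ \ s=1,\dots,S.
\end{aligned}
$$

For $S=1$ it is the OPF problem. We use three assumptions.

- **A1:** The loads are nonnegative, the upper limit $\overline V$ is common to all buses, and $0<\underline V_i\le \overline V$.
- **A2:** Within the generation limits, $\Phi$ is continuous, convex and nondecreasing in every $p_i^s$.
- **A3:** The profiles are ordered: $d^1\le d^2\le\dots\le d^S$.

With the generation cost $f(p)=\sum_if_i(p_i)$ of [3], A2 covers the expected cost, the worst-case cost and the largest regret against the OPF values of the profiles. A3 holds when all loads increase with a common factor, such as temperature. It also holds for the lower corner, nominal point and upper corner of an uncertainty box.

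CD is nonconvex because of both the power flow equations and the unknown curves. We replace it by the ordered program

$$
\begin{aligned}
\text{OSOCP:}\quad\min_{v^s,\,p^s}\ \ &\Phi(p^1,\dots,p^S)\\
\text{s.t.}\ \ &P(v^s)\le p^s-d^s,\quad (v^s,p^s)\text{ satisfies (2)},\quad s=1,\dots,S, &&\text{(5a)}\\
&v^1\ge\dots\ge v^S,\qquad p^1\le\dots\le p^S. &&\text{(5b)}
\end{aligned}
$$

The power inequality in (5a) holds if and only if there are $W^s_{ik}$ with $(W^s_{ik})^2\le v_i^sv_k^s$ and $\sum_{k\sim i} g_{ik}(v^s_i-W^s_{ik})\le p^s_i-d^s_i$. Hence OSOCP has $O(S(|\mathcal N|+|\mathcal E|))$ linear and second order cone constraints.

**Definition 2.** A feasible point $(v,p)$ of OSOCP is *efficient* if no other feasible point $(v',p')$ has $v'\ge v$ and $p'\le p$.

An efficient optimal point is obtained from any optimal point $(v^\circ,p^\circ)$ by one more SOCP: maximize $\sum_{i,s}(v_i^s-p_i^s)$ subject to (5) and $p\le p^\circ$.

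### B. Exactness of the Convex Program

Making each profile tight separately, as in [2], need not preserve a common characteristic. We instead move all profiles along the same curves. Below, $\varphi(x+)$ denotes the right limit.

**Lemma 1.** *Suppose A1 and A3 hold, and let $(v^s,p^s)_{s=1}^S$ satisfy (5a). Let $\varphi_i:\mathbb R\to[0,\overline p_i]$ be nonincreasing and left-continuous, with*

$$\varphi_i(v_i^s+)\le p_i^s\le\varphi_i(v_i^s)\qquad\text{for all } i,s. \tag{6}$$

*Then each set*

$$K^s=\{w:\ \underline V_i^2\le w_i\le\overline V^2,\ \ d_i^s+P_i(w)\le\varphi_i(w_i)\ \text{ for all } i\}$$

*has a greatest element $\hat v^s$. With $\hat p^s=d^s+P(\hat v^s)$, the point $(\hat v,\hat p)$ is feasible for OSOCP and satisfies $\hat v\ge v$ and $\hat p\le p$.*

**Theorem 2.** *Suppose A1–A3 hold. Then:*

1. *CD is feasible if and only if OSOCP is feasible, and this happens if and only if the OPF problem for the peak load $d^S$ is feasible.*
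2. *CD and OSOCP have the same optimal value.*
3. *Every efficient point satisfies $P(v^s)=p^s-d^s$ for all $s$. An efficient optimal point, together with any characteristics through it, is globally optimal for CD.*

Both proofs are in Appendix A.

## IV. Control Scheme Design

### A. Optimal Characteristics

Fix an efficient point $(v^s,p^s)_{s=1}^S$. Let $\Gamma_i^*$ be the polygonal line through

$$(v_i^S,\overline p_i),\ (v_i^S,p_i^S),\ (v_i^{S-1},p_i^{S-1}),\ \dots,\ (v_i^1,p_i^1),\ (v_i^1,0),$$

continued horizontally to the left of the first point and to the right of the last. By (5b) it is a characteristic, and each segment is one of the modes (4). Once $\Gamma_i^*$ is installed, microgrid $i$ needs neither communication nor a load measurement.

With bus capacitances $C_i>0$, resistive lines and ideal inner converter loops, the closed loop is

$$\tfrac12C_i\dot v_i=p_i-d_i(t)-P_i(v),\qquad (v_i,p_i)\in\Gamma_i. \tag{7}$$

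A *trajectory* consists of a positive, locally absolutely continuous $v$ and a measurable $p$ that satisfy (7) almost everywhere. Loads are bounded and measurable. For $\Gamma^*$, (7) is an upper semicontinuous differential inclusion with compact convex values, so trajectories exist locally [16]. For the modes (4), it is an ordinary differential equation with the voltage controlled coordinates frozen.

### B. Transient Constraints

Let $B=\{w:\ v^S\le w\le v^1\}$.

**Theorem 3.** *Suppose A1–A3 hold. Let $\Gamma_i$ be any characteristics through an efficient point. If $v(0)\in B$ and $d^1\le d(t)\le d^S$, then every trajectory of (7) satisfies $v(t)\in B$ for all $t$ and $p^1\le p(t)\le p^S$ for almost all $t$. In particular, it respects (2).*

The proof is in Appendix B. The loads in Theorem 3 may move independently of each other and arbitrarily fast. Since $B$ is compact, the trajectories for $\Gamma^*$ and for (4) exist for all time.

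**Corollary 4.** *Suppose A1–A3 hold, $S=2$, and the OPF problem for $d^2$ is feasible. Then CD has an optimal solution in which every microgrid uses one of the modes (4). If $\Phi=f(p^2)$ and $f^*$ is the OPF value for $d^2$, this solution can be chosen so that every trajectory in Theorem 3 has $f(p(t))\le f^*$ for almost all $t$.*

*Proof.* Take an efficient optimal point. Use voltage control if $v_i^1=v_i^2$. Otherwise use power control if $p_i^1=p_i^2$, and droop control with $k_i=(v_i^1-v_i^2)/(p_i^2-p_i^1)$ if not. Theorem 2 gives optimality. Two copies of the OPF solution for $d^2$ are feasible for OSOCP, so $f(p^2)\le f^*$ when $\Phi=f(p^2)$. Theorem 3 gives $p(t)\le p^2$. ∎

No controller that respects (2) has a steady-state cost below $f^*$ at the peak load. Thus a suitable fixed mixture of the three modes attains the same worst-case steady-state cost over a load box as unlimited communication.

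### C. Convergence Analysis

The curves $\Gamma_i^*$ are in general neither convex nor concave, and constant power loads can create several equilibria. We must therefore exclude that the network settles at a state other than the designed one. For $\tau\in[1,S]$, let $d[\tau]$, $v[\tau]$ and $p[\tau]$ be the piecewise linear interpolants of $d^s$, $v^s$ and $p^s$.

**Theorem 5.** *Suppose A1–A3 hold and the microgrids follow the characteristics $\Gamma^*$ of an efficient point.*

1. *If $d\le d[\tau]$, every steady state $(w,q)$ for $d$ on these characteristics with $w\in B$ satisfies $w\ge v[\tau]$ and $q\le p[\tau]$.*
2. *For the constant load $d^s$, the only such steady state is $(v^s,p^s)$, and every trajectory starting in $B$ has $v(t)\to v^s$.*

The proof is in Appendix B.

**Remark 1.** Part 1 bounds the steady-state cost of loads that were not used in the design. Its proof uses that the segments are straight in the *squared* voltage, as in the droop law of [3], because $P$ is convex in that variable.

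## V. Complexity Analysis

In this section all buses share the voltage limits $\underline V$ and $\overline V$. Their ratio $\kappa=\overline V/\underline V\in(1,2)$ is a fixed rational number, which may be arbitrarily close to 1. All input data are rational.

### A. Unordered Profiles

**Theorem 6.** *Without A3, deciding whether CD has a solution of cost at most a given number is strongly NP-hard. This holds under A1 and A2 with $S=2$ and $\Phi=Mf(p^1)+f(p^2)$, where $M>0$ and $f$ is linear with coefficients in $\{0,1\}$.*

The proof, a reduction from vertex cover, is in Appendix C.

### B. Prescribed Control Modes

Suppose now that each owner fixes its mode and droop coefficient, as in [3], so that only the commands $u_i$ in (4) can be chosen. Commands are *feasible* if every profile has a steady state that satisfies (2) and (4).

If all microgrids use voltage control, then $p^s=p^1+d^s-d^1$. Under A1–A3 the problem is then an OPF problem with load $d^1$ and capacities $\overline p-(d^S-d^1)$, and Theorem 2 applies with $S=1$. A single exception changes this. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the solvability of polynomial systems over the reals.

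**Theorem 7.** *Fix a rational $\epsilon>0$. Fix either power control or droop control with any rational coefficient. Deciding whether feasible commands exist is $\exists\mathbb R$-complete, even for instances in which:*

1. *one microgrid $b$ uses the fixed mode and all others use voltage control;*
2. *$S=2$, all loads and capacities are positive, and the two profiles differ only in that $d_b^2=(1+\epsilon)d_b^1$;*
3. *CD is feasible, so that another choice of modes serves both profiles.*

The proof is in Appendix D.

**Remark 2.** Lemma 1 may bend a characteristic at the upper voltage limit and at zero generation. A prescribed line cannot be bent, and the proof of Theorem 7 exploits these two limits.

## VI. Case Study

Two microgrids are joined by a $1\,\Omega$ line. The voltage limits are 380 V and 420 V, and the capacities are 20 kW and 30 kW. The cost is $\Phi=\sum_s(p_1^s+2p_2^s)$. Table I lists three profiles and an optimal design.

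**Table I. Profiles and optimal design**

| $s$ | $d^s$ (kW) | $V^s$ (V) | $p^s$ (kW) |
|---|---|---|---|
| 1 | (2, 4.1) | (420, 410) | (6.2, 0) |
| 2 | (3.2, 20) | (420, 380) | (20, 4.8) |
| 3 | (12, 30) | (400, 380) | (20, 22.4) |

Optimality can be checked by hand. By Theorem 2, it suffices to consider ordered steady states. In watts, a profile costs $d_1+2d_2+I(I-V_2)$, where $I=V_1-V_2$ is the line current. Let $380+x$ be the voltage of bus 2 in profile 2, so that $0\le x\le40$.

- In profile 1, the limits $IV_2\le4100$ and $V_1\le420$ give $I(I-V_2)\ge-4000$.
- In profile 2, the limit $I\le40-x$ gives $I(I-V_2)\ge-13600+260x$.
- In profile 3, add $\frac{17}{21}\big(I(V_2+I)-8000\big)\le0$ and minimize over $I$. Since $V_2\le380+x$, this gives $I(I-V_2)\ge-\frac{2}{399}V_2^2-\frac{136000}{21}\ge-7200-5x$.

The sum of these bounds is least at $x=0$, where Table I attains it.

As the load grows, microgrid 1 passes from voltage to power control, and microgrid 2 from droop to voltage control. The OPF solution for profile 3 alone would put bus 2 near (401 V, 22.36 kW). No characteristic contains both this point and (380 V, 4.8 kW). The optimal design instead runs the whole network below the upper voltage limit at peak load, with about 37 W of extra loss. Hence the optimal curves cannot in general be found by interpolating separate OPF solutions.

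## VII. Conclusion

Control modes that are interchangeable for one load profile are not interchangeable for two. Under A1–A3, the best characteristics solve a convex program, consist of power, voltage and droop segments, and keep the physical limits in the model (7) for initial voltages and loads between the designed extremes. The problem becomes NP-hard when the profiles are unordered, and its feasibility becomes $\exists\mathbb R$-complete when the modes are prescribed.

Line limits, line inductances and converter dynamics are outside our model. We also leave open the approximability of the unordered problem and the complexity of the prescribed problem when all microgrids share one droop coefficient.

## Appendix A: Proofs of Lemma 1 and Theorem 2

### A. Proof of Lemma 1

*Greatest element.* By (5a) and (6), $v^s\in K^s$. Each $\varphi_i$ is upper semicontinuous, so $K^s$ is compact. By (3), $K^s$ is closed under the componentwise maximum. Hence a maximizer $\hat v^s$ of $\sum_iw_i$ over $K^s$ is its greatest element, and $\hat v^s\ge v^s$.

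*Generation limits.* By the definition of $K^s$, $\hat p_i^s\le\varphi_i(\hat v_i^s)\le\overline p_i$. We claim that

$$\hat v_i^s<\overline V^2\quad\Longrightarrow\quad\hat p_i^s\ge\varphi_i(\hat v_i^s+)\ge0. \tag{A.1}$$

Otherwise, a small increase of $\hat v_i^s$ preserves constraint $i$ by continuity of $P_i$, and preserves the other constraints by (3). This contradicts maximality. If instead $\hat v_i^s=\overline V^2$, no neighbor has a higher voltage. Then $P_i(\hat v^s)\ge0$ and $\hat p_i^s\ge d_i^s\ge0$. Thus (5a) holds.

*Generation does not increase.* If $\hat v_i^s=v_i^s$, then (3) gives $\hat p_i^s\le d_i^s+P_i(v^s)\le p_i^s$. If $\hat v_i^s>v_i^s$, then $\hat p_i^s\le\varphi_i(\hat v_i^s)\le\varphi_i(v_i^s+)\le p_i^s$.

*Order.* A3 gives $K^{s+1}\subseteq K^s$, so $\hat v^{s+1}\le\hat v^s$. If $\hat v_i^{s+1}=\hat v_i^s$, then (3) and A3 give $\hat p_i^s\le\hat p_i^{s+1}$. If $\hat v_i^{s+1}<\hat v_i^s$, then (A.1) gives

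$$\hat p_i^s\le\varphi_i(\hat v_i^s)\le\varphi_i(\hat v_i^{s+1}+)\le\hat p_i^{s+1}.$$

Thus (5b) holds. ∎

### B. Proof of Theorem 2

Let $(v,p)$ be feasible for CD or for OSOCP. In both cases (5a) holds, and $v_i^t>v_i^s$ implies $p_i^t\le p_i^s$. Therefore

$$\varphi_i(x)=\max\big(\{0\}\cup\{p_i^t:\ v_i^t\ge x\}\big)$$

satisfies the hypotheses of Lemma 1. The resulting point $(\hat v,\hat p)$ is feasible for OSOCP. It is also feasible for CD, since it satisfies (1) and, by (5b), its points at each bus form a characteristic. By A2, $\Phi(\hat p)\le\Phi(p)$.

Hence the two problems are feasible together and have the same value. This value is attained because the feasible set of OSOCP is compact. If $(v,p)$ is efficient, then $(\hat v,\hat p)=(v,p)$, which proves part 3.

Finally, a feasible point of CD contains a feasible steady state for $d^S$. Conversely, by A3, $S$ copies of such a state are feasible for OSOCP. ∎

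## Appendix B: Proofs of Theorems 3 and 5

**Lemma B.1.** *Let $(w,q)$ and $(v,p)$ be trajectories of (7) with the same characteristics and with loads $e(t)\ge d(t)$, respectively. If $w(0)\le v(0)$, then $w(t)\le v(t)$ as long as both exist.*

*Proof.* On a compact time interval, both trajectories stay in a compact box of positive vectors, where $P$ is Lipschitz. Whenever $w_i>v_i$, Definition 1 gives $q_i\le p_i$, and (3) gives $P_i(w)\ge P_i(\max\{v,w\})$. So, for a constant $\Lambda$ and almost all such times,

$$\tfrac12C_i(\dot w_i-\dot v_i)\le P_i(v)-P_i(\max\{v,w\})\le\Lambda\sum_k(w_k-v_k)^+.$$

By Gronwall's inequality, $\sum_iC_i(w_i-v_i)^+$ remains zero. ∎

### A. Proof of Theorem 3

By Theorem 2, $(v^S,p^S)$ and $(v^1,p^1)$ are constant trajectories for the loads $d^S$ and $d^1$. Lemma B.1 gives $v(t)\in B$.

When $v_i(t)>v_i^S$, Definition 1 gives $p_i(t)\le p_i^S$. At almost every time with $v_i(t)=v_i^S$ we have $\dot v_i=0$, and then (3) gives

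$$p_i(t)=d_i(t)+P_i(v(t))\le d_i^S+P_i(v^S)=p_i^S.$$

The bound $p_i(t)\ge p_i^1$ is symmetric. ∎

### B. Proof of Theorem 5

Let $\varphi_i(x)=\max\{q:(x,q)\in\Gamma_i^*\}$. This function satisfies the hypotheses of Lemma 1, and

$$\Gamma_i^*=\{(x,q):\varphi_i(x+)\le q\le\varphi_i(x)\}.$$

By efficiency and Lemma 1, each $v^s$ is the greatest element of the corresponding set $K^s$. For $\rho\in[1,S]$, the point $(v_i[\rho],p_i[\rho])$ lies on $\Gamma_i^*$, and convexity of $P$ gives

$$P(v[\rho])\le p[\rho]-d[\rho]. \tag{B.1}$$

*Part 1.* Let $\rho$ be the least number in $[\tau,S]$ with $v[\rho]\le w$. It exists because $w\in B$. Suppose $\rho>\tau$, and let $s$ be the integer with $s<\rho\le s+1$. Define

$$U=\{i:\ v_i^s>v_i^{s+1}\},\qquad T=\{i\in U:\ w_i=v_i[\rho]\}.$$

The coordinates of $v[\cdot]$ outside $U$ are constant on $[s,s+1]$, so minimality of $\rho$ implies $T\ne\emptyset$.

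Let $i\in T$. For $\rho'\in(s,\rho)$ we have $v_i[\rho']>w_i$, and hence $p_i[\rho']\le q_i$. Letting $\rho'\to\rho$ gives $p_i[\rho]\le q_i$. By (3), (B.1) and A3,

$$q_i-d_i=P_i(w)\le P_i(v[\rho])\le p_i[\rho]-d_i[\rho]\le q_i-d_i[\tau]\le q_i-d_i.$$

All these inequalities are therefore equalities. This has two consequences. First, $w_k=v_k[\rho]$ for all $k\sim i$, so $T$ contains a connected component $U_0$ of the subgraph induced by $U$. Second, $d_i[\rho]=d_i[\tau]$, so $d_i^s=d_i^{s+1}$ for all $i\in U_0$.

Let $w'$ equal $v^s$ on $U_0$ and $v^{s+1}$ elsewhere. For $i\in U_0$, the vector $w'$ agrees with $v^s$ at $i$ and at all its neighbors. Thus

$$d_i^{s+1}+P_i(w')=p_i^s\le\varphi_i(w_i').$$

For $i\notin U_0$, the constraint of $K^{s+1}$ holds at $w'$ by (3). Hence $w'\in K^{s+1}$, although $w'$ exceeds $v^{s+1}$ on $U_0$. This contradiction shows that $w\ge v[\tau]$.

If $w_i>v_i[\tau]$, then $q_i\le p_i[\tau]$ by Definition 1. If $w_i=v_i[\tau]$, the same bound follows from (3) and (B.1).

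*Part 2.* A steady state for $d^s$ on $\Gamma^*$ with $w\in B$ has $w\in K^s$, so $w\le v^s$. Part 1 gives $w\ge v^s$. This proves uniqueness.

Let $(v^-,p^-)$ be the trajectory starting at $v^S$. Theorem 3 gives $v^-(h)\ge v^-(0)$ for $h\ge0$, and Lemma B.1 then gives $v^-(t+h)\ge v^-(t)$. So $v^-$ converges to some $w\in B$. By (7), the average of $p^-$ over $[t,t+1]$ tends to $q=d^s+P(w)$. For each $\eta>0$ and almost all large $t$,

$$\varphi_i(w_i+\eta)\le p_i^-(t)\le\varphi_i(w_i-\eta).$$

Therefore $(w_i,q_i)\in\Gamma_i^*$, and $w=v^s$ by uniqueness. Likewise, the trajectory starting at $v^1$ decreases to $v^s$. By Lemma B.1, every trajectory starting in $B$ lies between these two. ∎

## Appendix C: Proof of Theorem 6

It is NP-hard to decide whether a graph of maximum degree three, with $N$ vertices, has a vertex cover of size at most $\nu\le N$ [17]. Scale voltages so that $\underline V=1$ and $\overline V=\kappa$. Put

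$$\beta=2-\kappa,\qquad D=\frac{\beta}{200N},\qquad \eta=D^2,\qquad M=\frac{10}{\eta},\qquad R=\big(\nu+\tfrac14\big)\beta D.$$

Note that $R\le\beta<1$.

*Network.* There is a hub $0$, two buses $a_u,b_u$ for each vertex $u$, and a bus $e$ for each edge. The *inner* lines are $a_u\sim b_u$ and $a_u\sim e$ for $u\in e$, all of conductance 1. Each bus $i\neq0$ is joined to the hub with conductance $h_i$, where $h_i=2$ for edge buses and $h_i=1$ otherwise. The hub has load 1 and capacity $1+2\sum_ih_i$. The other loads are $d_i^s=h_i(\kappa-1)+\ell_i^s$, with the following data.

| Bus | $\ell^1$ | $\ell^2$ | $\overline p$ |
|---|---|---|---|
| $a_u$ | $1$ | $1+D$ | $2$ |
| $b_u$ | $1$ | $0$ | $1$ |
| $e$ | $1$ | $1+\eta$ | $1$ |

Write $V_i=1+x_i$ for $i\ne0$ and $V_0=\kappa-z$. Within the voltage limits, $x_i,z\in[0,1)$. In a steady state, $p_i=\ell_i+Q_i$, where

$$Q_i=h_i\big(\beta x_i+x_i^2+(1+x_i)z\big)+(1+x_i)\sum_{k\sim i,\ k\ne0}(x_i-x_k). \tag{C.1}$$

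Summing over $i\ne0$ gives

$$E:=\sum_{i\ne0}Q_i=\sum_{i\neq 0} h_i\big(\beta x_i+x_i^2+(1+x_i)z\big)+\sum_{\text{inner }i\sim k}(x_i-x_k)^2\ \ge\ z+\beta\sum_{i\neq 0}h_ix_i. \tag{C.2}$$

Take $f(p)=\sum_{i\ne0}p_i$, and mark the two profiles by superscripts $(1)$ and $(2)$. Up to a known constant, $\Phi=ME^{(1)}+E^{(2)}$. We show that this quantity can be at most $R$ if and only if a cover of size at most $\nu$ exists.

*From a cover to a design.* Let $\mathcal C$ be such a cover, and set $y=D+6\eta\le2D$. In profile 1, take $x=0$ and $z=0$. In profile 2, take $x_{a_u}=\eta$ and $x_{b_u}=y$ for $u\in\mathcal C$, and leave all other voltages unchanged. For $u\in\mathcal C$, (C.1) gives

$$-2y\le Q^{(2)}_{a_u}\le2\eta+(4\eta-y)=-D,\qquad 0\le Q^{(2)}_{b_u}\le2y+2y^2\le1.$$

So $0\le p_i^2\le p_i^1=1$ at every bus whose voltage rises, and characteristics through both states exist. At an edge bus, $Q_e^{(2)}\in\{-\eta,-2\eta\}$, so its limits hold. For $u\notin\mathcal C$ we have $Q^{(2)}_{a_u}=Q^{(2)}_{b_u}=0$. The hub injection lies in $[0,2\sum_ih_i]$. Thus all limits hold. Finally, $E^{(1)}=0$ and

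$$E^{(2)}\le|\mathcal C|\big(\beta(\eta+y)+6y^2\big)\le\nu(\beta D+31D^2)\le R.$$

*From a design to a cover.* Suppose $ME^{(1)}+E^{(2)}\le R$. By (C.2), $z^{(1)}$ and all $x_i^{(1)}$ are at most $\eta/10$. Then (C.1) gives $Q_{a_u}^{(1)}\le12\eta/10\le2D^2$. Let

$$\mathcal C=\{u:\ x^{(2)}_{a_u}>x^{(1)}_{a_u}\}.$$

For an edge $e=\{u,u'\}$, the capacity limit and (C.1) give

$$-\eta\ge Q_e^{(2)}\ge-2\big(x^{(2)}_{a_u}+x^{(2)}_{a_{u'}}\big).$$

One of the two values is thus at least $\eta/4$, so $\mathcal C$ is a cover.

For $u\in\mathcal C$, Definition 1 forces $p^2_{a_u}\le p^1_{a_u}$, and hence $Q_{a_u}^{(2)}\le-D+2D^2$. Put $X_u=x^{(2)}_{b_u}+\sum_{e\ni u}x^{(2)}_e$. By (C.2), $X_u\le R/\beta\le1$. Writing $x=x^{(2)}_{a_u}$, we get

$$Q_{a_u}^{(2)}\ge(1+x)(x-X_u)\ge-X_u.$$

So $X_u\ge D-2D^2$. Each edge bus occurs in two of the sums $X_u$ and has $h_e=2$. Therefore (C.2) yields

$$\beta|\mathcal C|(D-2D^2)\le E^{(2)}\le R.$$

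It follows that $|\mathcal C|\le\nu+\frac14+2ND<\nu+1$.

For fixed $\kappa$, all numerators and denominators in the instance are bounded by a polynomial in $N$. Hence the problem is strongly NP-hard. ∎

## Appendix D: Proof of Theorem 7

Conditions (1), (2) and (4) are polynomial in $(V,p,u)$, so the problem is in $\exists\mathbb R$. For hardness we use ETR-INV, which asks whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[1/2,2]$. It is $\exists\mathbb R$-complete [15, Theorem 7].

Scale voltages so that $\underline V=1-\theta$ and $\overline V=1+\theta$. Then $\theta\in(0,1/3)$. Let $I=[\underline V,\overline V]$ and $J=[1-\theta/4,1+\theta/4]$.

### A. An Equivalent System on the Voltage Band

The new system has *free* and *curved* variables, all ranging over $I$. Replace each original variable by $\frac54+\frac{3}{4\theta}(Z-1)$, where $Z$ is free. The equations $x=1$ and $x+y=z$ become linear.

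Let $\alpha$ be an affine expression in free variables that takes a value in $J$ whenever the earlier equations hold. Introduce a free variable $Y$, curved variables $W,W'$, and the equations

$$W=\alpha,\qquad W'=\alpha,\qquad 4Y=5W-\underline V+\theta/W. \tag{D.1}$$

These determine the new variables. Their values lie in $I$, because $Y\ge W$ and

$$4Y\le4+\big(\tfrac54+1+\tfrac{12}{11}\big)\theta<4\overline V.$$

Now $1/\alpha=(4Y-5\alpha+\underline V)/\theta$ is again affine in free variables.

For $|t|\le\theta/4$, we have

$$1-t^2=\Big[\tfrac12\Big(\frac1{1+t}+\frac1{1-t}\Big)\Big]^{-1},$$

and all three reciprocals have arguments in $J$. Put $t_\pm=\theta(x\pm y)/16$, so that $|t_\pm|\le\theta/4$. The equation $xy=1$ is equivalent to $t_+^2-t_-^2=\theta^2/64$. It therefore becomes linear after six uses of (D.1).

Next, give each free variable $Z$ a free mirror variable $Z^*$ with $Z+Z^*=2$, and use the mirrors to remove all negative coefficients. Every linear equation then reads

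$$\sum_kc_k(Z_k-\underline V)=\gamma,\qquad c_k>0. \tag{D.2}$$

Each curved variable occurs in exactly one such equation, with coefficient 1.

The *top assignment* sets all free variables to $\overline V$ and all curved variables to 1. A mirror equation has $\gamma=2\theta$, and its left side is $4\theta$ at the top assignment. Add a sufficiently large multiple of one mirror equation to every other linear equation. This preserves the solution set. It also ensures that each equation has $\gamma>0$, and a left side of at least $\gamma$ at the top assignment. The multiple needed depends only on $\theta$.

### B. The Network

Create one bus for each variable, and two buses $a,b$ joined with conductance 1. For each equation (D.2), create two *meter* buses. Join each of them to $a$ with conductance 1 and to the bus of $Z_k$ with conductance $c_k$. For each use of (D.1), join $W$ and $W'$ to $Y$ with conductance 8. The network is connected and has polynomial size.

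All buses except $b$ use voltage control. Write the mode of $b$ as $p_b+\sigma v_b=u$, where $\sigma=0$ for power control and $\sigma=1/k_b$ for droop control. Loads and capacities are chosen as follows.

- A free bus with total incident conductance $G$ has load $G$ and capacity $2G$. Its generation limits hold throughout the voltage band, since $|P_i|\le2\theta\overline VG<G$.
- The two meters of an equation form a *pair with demand* $D=\underline V\gamma$. The buses $W,W'$ form a pair with demand $D=2\theta$. In a pair, both capacities are $D$ and the loads are $D$ and $2D$. The limits confine the two injections to $[-D,0]$ and $[-2D,-D]$. So, if the injections are equal, the limits hold exactly when both equal $-D$.
- Bus $a$ has load and capacity $2\theta\underline V$.
- Let $\Delta=2\theta(2\sigma+\overline V)$. Bus $b$ has loads $d_b^1=\Delta/\epsilon$ and $d_b^2=d_b^1+\Delta$, and capacity $d_b^2$.

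Properties 1 and 2 of the theorem hold by construction.

### C. Equivalence

Suppose feasible commands exist. All voltages except $V_b$ are the same in both profiles. Let $\psi(V)=(1+\sigma)V^2-V_aV$, which is strictly increasing on $I$ because $2\underline V>\overline V$. The balance at $b$ reads $\psi(V_b^{(s)})=u-d_b^s$. Subtracting the two equations gives

$$\Delta=\psi(V_b^{(1)})-\psi(V_b^{(2)})\le\psi(\overline V)-\psi(\underline V)=2\theta(2+2\sigma-V_a)\le\Delta.$$

Hence $V_a=\underline V$, $V_b^{(1)}=\overline V$ and $V_b^{(2)}=\underline V$. The generation at $a$ in profile 1 is then

$$p_a^1=-\underline V\sum_{j\text{ meter}}(V_j-\underline V).$$

Since $p_a^1\ge0$, every meter is at $\underline V$.

Both meters of an equation now inject $-\underline V\sum_kc_k(V_k-\underline V)$. Their limits are therefore equivalent to (D.2) for the bus voltages. In particular, the buses $W$ and $W'$ have equal voltages, and both inject

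$$W\big(2(W-\underline V)+8(W-Y)\big).$$

Their limits say that this equals $-2\theta$, which is the last equation of (D.1). Thus the voltages solve the system.

Conversely, take a solution as the voltages of the variable buses. Put $a$ and all meters at $\underline V$, and set $V_b^{(1)}=\overline V$ and $V_b^{(2)}=\underline V$. The preceding computations give the limits at all variable and meter buses. We also have $p_a^1=0$, $p_a^2=\overline p_a$, $p_b^1=d_b^1+2\theta\overline V\le\overline p_b$ and $p_b^2=\overline p_b$. Finally,

$$p_b^2-p_b^1=4\theta\sigma=\sigma(v_b^1-v_b^2),$$

so one command at $b$ serves both profiles.

It remains to prove property 3. Use the top assignment, put $a$, $b$ and all meters at $\underline V$, and take $p=\overline p$. Each meter injects at most $-D$, each curved bus injects $-6\theta$, and $a$ and $b$ inject zero. Hence $P(v)\le\overline p-d^2$. Two copies of this point are feasible for OSOCP, so CD is feasible by Theorem 2. By Corollary 4, the modes (4) suffice. ∎
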